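# Learning a weighted sum of Bernoullis is as hard as subset sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning the distribution of $w_1X_1+\dots+w_nX_n$, where the weights are known and the $X_i$ are independent Bernoulli variables with unknown means. Daskalakis, Diakonikolas and Servedio (2011) asked whether this can be done in polynomial time for every weight vector.

Our main result is that, for random $\ell$-bit weights with $\ell\ge 5n\log n$, learning is polynomially equivalent to solving random subset sum with the same $n$ and $\ell$. The equivalence holds at every time scale. The learner may output an arbitrary sampling circuit, may have total variation error close to 1, and may know the target up to translation. Thus, for typical weights, there is essentially no faster way to learn the distribution than to decode each sample.

Under the noisy parity assumption, we also give explicit weights that defeat nonuniform learners, and we refute the conjecture from the same paper that $NC^0$ transformations of product distributions are efficiently learnable.

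## 1 Introduction

This paper concerns the *transformed product distribution* model of Daskalakis, Diakonikolas and Servedio [DDS11]. A function $f$ on $\{0,1\}^n$ is known to the learner. An unknown vector $p\in[0,1]^n$ gives the means of independent bits $X_1,\dots,X_n$. The learner receives independent draws of $f(X)$, whose distribution we denote by $f(p)$.

The learner outputs a circuit that turns uniform random bits into a draw from a hypothesis distribution $H$. It *learns to accuracy $\epsilon$* if $d_{TV}(H,f(p))\le\epsilon$ with probability at least $9/10$. It is *proper* if it outputs a vector $\hat p$ and takes $H=f(\hat p)$.

For every $f$, a tournament among candidate distributions learns from $\tilde O(n/\epsilon^2)$ samples in time $(n/\epsilon)^{O(n)}$ [DDS11]. The remaining issue is running time. The authors of [DDS11] asked whether polynomial time suffices for every linear function $f_w(x)=w\cdot x$. They also conjectured that it suffices whenever each output bit of $f$ depends on $O(1)$ input bits.

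### 1.1 Motivation, examples, and connection to prior work

Sums of independent random variables have been a rich source of efficient learning algorithms. These include algorithms for unweighted sums of Bernoullis [DDS11, DDS12], sums of variables with a small range [DDOST13, DKS16], and sums whose summands take values in a common set of constant size [DLS18]. None of these algorithms recovers the summands behind a sample. Limit theorems make that unnecessary. The question about linear functions asks how far one can go without recovering them.

**Examples:** Two simple methods apply when there are many distinct weights. If the weights are $\ell$-bit integers, the empirical histogram learns in time $\mathrm{poly}(n2^\ell/\epsilon)$. This is efficient when the weights are polynomially bounded.

If instead the weights are random integers with $\Omega(n^2)$ bits, lattice reduction recovers $x$ from $w\cdot x$ in polynomial time [LO85, Fri86, JW24]. One can then estimate each $p_i$ directly. Our results concern the range between these two examples.

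**Connection to prior work:** Hardness of *proper* learning is easy to obtain, since fitting a point mass already requires solving subset sum. The NP-hardness proof for a quadratic $f$ in [DDS11] also uses point masses. Such arguments say nothing about general learners, which learn a point mass by repeating the sample.

Impagliazzo and Naor [IN96] showed that hard subset sums are pseudorandom. This does not directly rule out learning either, because a reduction has no evident way to check the hypothesis. Comparing two samplers in total variation is complete for statistical zero knowledge [SV03], and a recent hardness result based on this comparison assumes security against an oracle for that class [GHH26].

The classical remedy, due to Kearns et al. [KMR+94], is to build an unforgeable tag into the distribution. Random weights leave no room to design one. Moreover, weighted sums are easy to modify: for every sample $y$ and every $i$, one of $y\pm w_i$ is again a subset sum. We know of no earlier superpolynomial lower bound for learning weighted Bernoulli sums with unrestricted sampling hypotheses.

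### 1.2 Our results and techniques

In the random subset sum problem $\mathrm{SS}(n,\ell)$, the vectors $w\in\{0,\dots,2^\ell-1\}^n$ and $x\in\{0,1\}^n$ are uniform. The input is $(w,\ w\cdot x\bmod 2^\ell)$, and the task is to find $x$. Omitting the modular reduction changes the achievable success probability by at most a factor of $n$. Hardness of this problem is a classical cryptographic assumption [IN96, LPS10].

**Random weights.** Our main theorem is an unconditional pair of reductions. The learners receive $w$ as input, and all probabilities include the choice of $w$.

**Theorem 1 (Learning is equivalent to subset sum).** *Let $n\ge2$, $\ell\ge5n\log n$ and $T\ge n\ell$. Let $w$ be uniform in $\{0,\dots,2^\ell-1\}^n$.*

*(i) Suppose a time-$T$ learner achieves $\mathbf E[d_{TV}(H,f_w(p))]\le1-1/T$ for every fixed $p$. Then $\mathrm{SS}(n,\ell)$ can be solved in time $T^{O(1)}$ with probability $T^{-O(1)}$.*

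*(ii) Suppose $\mathrm{SS}(n,\ell)$ can be solved in time $T$ with probability $1/T$. Then there is a proper learner that, for every fixed $p$, learns $f_w(p)$ to accuracy $\epsilon$ from $O(n/\epsilon^2)$ samples in time $\mathrm{poly}(T/\epsilon)$.*

For each $w$, the targets used in part (i) are all translates of one known distribution. Together, the two parts convert any learner whose hypothesis barely overlaps the target into an accurate proper learner.

A learner for $n$ weights also handles fewer weights: append random weights whose means are zero. This gives lower bounds for shorter weights.

**Corollary 2 (Other bit lengths).** *For any $\ell$, a learner as in Theorem 1(i) solves $\mathrm{SS}(k,\ell)$ in time $T^{O(1)}$ with probability $T^{-O(1)}$, for every $2\le k\le n$ with $5k\log k\le\ell$.*

Here are two consequences.

- Suppose $\mathrm{SS}(k,\lceil k^c\rceil)$ is one-way for each $1<c<2$. Then random weights with $n^a$ bits cannot be learned in polynomial time, for any $0<a<2$. For $a\le1$, take $k=\lceil\ell^{2/3}\rceil$ and discard any extra high-order bits of the instance.
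- Suppose that for $k=\lfloor\ell/(5\log\ell)\rfloor$, solving $\mathrm{SS}(k,\ell)$ requires a time-to-success ratio of $2^{\ell/\mathrm{polylog}\,\ell}$. Then learning takes time $2^{\ell/\mathrm{polylog}\,\ell}$ whenever $\ell\le5n\log n$. So the histogram, and at $\ell=n$ also the tournament, is optimal up to polylogarithmic factors in the exponent. Weights of magnitude $n^{(\log\log n)^{O(1)}}$ already require superpolynomial time.

The main work is part (i). We give some coordinates a small bias and secretly choose a subset $G$ of them. A successful hypothesis must occasionally produce a sum that uses no coordinate of $G$, even though every training sample uses many.

To detect this, we plant a frequency $\xi$ at which most weights have phase near zero. We plant it with a positive definite kernel, so that the incorrect part of the hypothesis cannot cancel the signal, however large that part is. In the training samples, the coordinates in $G$ scramble the phase.

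A hybrid argument then shows that the learner can distinguish a subset sum from a slightly shifted one. Finally, we show that any such distinguisher can be used to recover the summands.

Several ingredients have antecedents. Hiding a set that separates a forgery from earlier samples is the partitioning method of cryptography [Wat05, KPC+11]. Hidden multipliers and frequencies appear in [MH78, Sha82, Reg04]. Perturbing the weights and then list decoding is the approach of [IN96, MM11] for sums in finite groups. We need a version over the integers, where the sum is not pseudorandom.

**Fixed transformation functions.** Theorem 1 charges the learner for processing $w$. Our other two results allow arbitrary advice about $f$. They use the *LPN assumption* [BFKL93]: for uniform $s\in\mathbb F_2^d$, polynomial-size circuits cannot distinguish independent samples $(u,\langle u,s\rangle+\eta)$ from uniform ones. Here $u$ is uniform and $\eta$ is a bit of mean $1/20$.

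**Theorem 3 (Explicit weights).** *Assume LPN. There are polynomial-time computable vectors $w\in\mathbb Z_{\ge0}^n$, with $O(n)$-bit entries, such that no polynomial-size circuit family learns $f_w$ to accuracy $1/3$. This holds even if the target is known up to translation.*

**Theorem 4 (The $NC^0$ conjecture fails on a line).** *Assume LPN. There are explicit maps $f:\{0,1\}^n\to\{0,1\}^n$ that no polynomial-size circuit family learns to accuracy $1/3$, where each $f_i$ depends on at most four inputs $x_j$, all with $|i-j|=O(1)$.*

Without the restriction to a line, a counterexample can also be assembled from [KMR+94] and the randomized encodings of [AIK06], given pseudorandom functions in $NC^1$. Our construction is related to the embedding of noisy parity in hidden Markov models [MR05].

## 2 Preliminaries

Logarithms are base 2, and $Q=2^\ell$. We write $e(t)=e^{2\pi it}$, $\{t\}$ for the fractional part of $t$, and $\|t\|$ for its distance to the nearest integer. The restriction of a vector $x$ to a set $I$ is $x_I$, and $|x|$ is Hamming weight. To *guess* a value means to choose it uniformly from its range. Real arithmetic and rejection sampling can be carried out with error $2^{-T}$, which we ignore.

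Let $\Xi=\{0,1/Q,\dots,(Q-1)/Q\}$ and $\zeta=3Q^{-1/4}$. Call $\xi\in\Xi$ *good* if, for every integer interval $I\subseteq[0,Q)$ and every arc $J\subseteq\mathbb R/\mathbb Z$,
$$\big|\#\{a\in I:\xi a\in J\}-|I|\,|J|\big|\le\zeta Q.$$
We use two standard facts, proved in Appendix A. The second is a form of the leftover hash lemma [HILL99].

**Fact 5.** *All but a $\zeta$ fraction of $\Xi$ is good.*

**Fact 6.** *Let $X\in\{0,1\}^I$ take each value with probability at most $q$, and let $\psi$ be a function taking at most $P$ values. Let $u\in\mathbb Z_D^I$ and $U\in\mathbb Z_D$ be uniform and independent of $X$. Then*
$$\mathbf E_u\,d_{TV}\big((\psi(X),\,u\cdot X\bmod D),\ (\psi(X),U)\big)\le\tfrac12\sqrt{PDq}.$$

## 3 An inverter yields a proper learner

We begin with the easier direction of Theorem 1. The only difficulty is that the inverter may succeed rarely, and only for random $x$. We handle this by rerandomizing the instance. See [ASS+24] for related amplification results for $k$-SUM.

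**Lemma 7.** *Suppose $\mathrm{SS}(n,\ell)$ can be solved in time $T$ with probability $1/T$, and let $0<\eta<1$. There is a $\mathrm{poly}(T/\eta)$-time algorithm that, for every fixed $x$, given uniform $w$ and $w\cdot x$, outputs a list containing $x$ with probability at least $1-\eta$.*

**Proof.** Work modulo $Q$. Choose a uniform $\sigma\in\{0,1\}^n$, negate the weights with $\sigma_i=1$, and subtract $w\cdot\sigma$ from the target. The new instance has solution $x\oplus\sigma$. Let $q(w)$ be the probability that calling the inverter in this way recovers $x$. Then $\mathbf E_wq(w)\ge1/T$.

Let $R$ be the least power of two with $R\ge4T/\eta$. Choose $g\in\mathbb Z_Q$ and $r,r'\in\{0,\dots,R-1\}^n$ uniformly, and put
$$w'=w+gr+r',\qquad \bar q(w)=\mathbf E\,q(w').$$
Passing from $q$ to $\bar q$ multiplies the Fourier coefficient at $h\in\mathbb Z_Q^n$ by
$$\Pr_r[h\cdot r\equiv0]\cdot\mathbf E_{r'}\,e(h\cdot r'/Q).$$
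Suppose $h_i\ne0$. If $h_i$ has additive order at least $R$, the first factor is at most $1/R$. Otherwise its order divides $R$, and the second factor is zero. Hence $\mathrm{Var}(\bar q)\le R^{-2}$. By Chebyshev's inequality, $\bar q(w)\ge1/(2T)$ for all but an $\eta/2$ fraction of $w$.

To obtain the target $w'\cdot x$, we try all of the at most $(nR)^2$ possibilities for $(r\cdot x,r'\cdot x)$. Repeating the procedure $\lceil2T\ln(2/\eta)\rceil$ times proves the lemma. ∎

**Proof of Theorem 1(ii).** The map $f_w$ is injective except with probability $3^n/Q<1/100$. Draw $N$ samples, apply Lemma 7 to each with $\eta=1/(100N)$, and keep the candidates having the correct sum. With probability at least $0.98$, this recovers all $N$ underlying bit vectors.

Output their mean $\hat p$. For the true bit vectors, the expected squared Hellinger distance between Bernoulli variables of means $\hat p_i$ and $p_i$ is $O(1/N)$. Squared Hellinger distance is subadditive over products, so the expected total variation error is $O(\sqrt{n/N})$. Take $N=O(n/\epsilon^2)$ and apply Markov's inequality. ∎

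## 4 A weak learner yields an inverter

We now prove Theorem 1(i). Our goal is to put the learner into the form required by the following lemma, whose proof we defer to Section 4.5.

**Lemma 8 (Detecting a small shift suffices to invert).** *There is an integer $c_0\ge1$ with the following property. Let $\nu$ be a distribution on $\mathbb Z$, let $\delta\in\mathbb Z$, let $0<\gamma\le1/2$, and let $F:\mathbb Z^d\times\mathbb Z\to[-1,1]$. For independent $v\sim\nu^d$ and uniform $x\in\{0,1\}^d$, suppose that*
$$\mathbf E\big[F(v,v\cdot x)-F(v,v\cdot x+\delta)\big]\ge\gamma,
\qquad d_{TV}(\nu,\nu+\delta)\le(\gamma/d)^{c_0}.$$
*Then, given $\gamma,\delta,v$ and $v\cdot x$, one can find $x$ with probability at least $(\gamma/d)^{c_0}$, using $\mathrm{poly}(d/\gamma)$ arithmetic operations and evaluations of $F$.*

Fix a learner $L$ as in the theorem, and set
$$\lambda=\lceil100\log T\rceil,\quad A=5c_0+1,\quad D=2^{A\lambda},\quad
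\alpha=2^{-16A-96},\quad m=\lambda/\alpha.$$
Here $A$ and $\alpha$ are absolute constants, so $2^m=T^{O(1)}$. If $n<3m$, exhaustive search proves the theorem. We therefore assume $n\ge3m$. Since $Q\ge n^{5n}$, it follows that $D$ divides $Q$ and
$$n\le T\le2^{\lambda/100},\qquad nD^2\zeta\le n^n\zeta\le2^{-10\lambda}.\tag{1}$$

Partition $[n]$ into sets $K,B,M$ with $|K|=|B|=m$ and $|M|=d=n-2m$. For a *key* $z\in\{0,1\}^K$, consider the target with
$$p_K=z,\qquad p_i=\alpha\ \ (i\in B),\qquad p_i=\tfrac12\ \ (i\in M).$$
Only the translation $\theta=w_K\cdot z$ depends on the key.

### 4.1 The learner must produce something new

For $G\subseteq B$ with $|G|\ge m/4$, let $\mu_G$ be the law of $X_{B\cup M}$ conditioned on $|X_G|\ge\lambda/8$. Put $S=[n]\setminus(K\cup G)$.

The experiment $\mathrm{Exp}(G)$ chooses $w$ and $z$ uniformly and draws $x^1,\dots,x^T$ independently from $\mu_G$. It runs $L$ on $w$ and the samples $\theta+w_{B\cup M}\cdot x^t$. It then draws one integer $y^*$ from the hypothesis.

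**Lemma 9.** *For some such $G$, with probability at least $2^{-2\lambda}/(8T)$ in $\mathrm{Exp}(G)$, the integer $y^*-\theta$ is a subset sum of $w_S$.*

**Proof.** First draw the $x^t$ without conditioning, so that the guarantee on $L$ applies. Given the entire run of $L$, couple $y^*$ optimally with a fresh target sample $\theta+w_{B\cup M}\cdot x^*$. The two agree with probability at least $1/T$, and $x^*$ is independent of $x^1,\dots,x^T$.

Since $\mathbf E|x^*_B|=\lambda$, Chernoff bounds show that both of the following hold, except with probability $(T+1)e^{-\lambda/24}\le1/(2T)$:

- $|x^*_B|\le2\lambda$;
- for every $t$, at least $\lambda/2$ indices $i\in B$ have $x_i^t=1$ and $x_i^*=0$.

Fix an outcome in which these hold and the coupled values agree. Choose a uniform subset $G\subseteq B$. With probability at least $2^{-2\lambda}$ we have $x_G^*=0$, and then $y^*-\theta$ is a subset sum of $w_S$. Conditioned on this, all $t$ satisfy $|x_G^t|\ge\lambda/8$, except with probability $Te^{-\lambda/32}\le1/2$.

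Thus the subset sum event and all $T$ conditioning events hold together with probability at least $2^{-2\lambda}/(4T)$. Sets with $|G|<m/4$ have total probability at most $e^{-m/8}\le2^{-2\lambda}/(8T)$. So some fixed $G$ of the required size gives joint probability at least $2^{-2\lambda}/(8T)$. The conditional probability is at least the joint probability. ∎

Fix this $G$ from now on.

### 4.2 Testing the hypothesis with a hidden frequency

We cannot check the event in Lemma 9 directly. Instead we use the triangular kernel
$$\rho(t)=n\max\{0,\,1-n\|t\|\}.$$
It has mean 1 on $\mathbb R/\mathbb Z$, is bounded by $n$, and is $n^2$-Lipschitz. Its Fourier coefficients are $\hat\rho(0)=1$ and
$$\hat\rho(h)=\left(\frac{\sin(\pi h/n)}{\pi h/n}\right)^2\ge0\qquad(h\ne0).$$

For good $\xi$, define a distribution on $\{0,\dots,Q-1\}$ by
$$\nu_\xi(a)=\frac{\rho(\xi a)}{QZ_\xi},$$
where $Z_\xi$ is the normalizing factor. The superlevel sets of $\rho$ are arcs, so $|Z_\xi-1|\le n\zeta\le n^{-3}$.

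The *planted experiment* is $\mathrm{Exp}(G)$ with the weights in $S$ drawn independently from $\nu_\xi$. The weights in $K\cup G$ remain uniform. Let $V(\xi)$ be the expectation, in this experiment, of the *score*
$$\cos\big(2\pi\xi(y^*-\theta)\big).$$

**Lemma 10.** *At least a $2^{-3\lambda}$ fraction of $\xi\in\Xi$ are good and satisfy $V(\xi)\ge2^{-3\lambda}$.*

**Proof.** For every $w$ and every integer $s$, expanding the absolutely convergent Fourier series gives
$$\mathbf E_{\xi\in\Xi}\Big[\cos(2\pi\xi s)\prod_{i\in S}\rho(\xi w_i)\Big]
=\sum_{\substack{h\in\mathbb Z^S\\ h\cdot w_S\equiv s\ (\mathrm{mod}\ Q)}}\ \prod_{i\in S}\hat\rho(h_i).\tag{2}$$
The right side is always nonnegative. If $s$ is a subset sum of $w_S$, it is at least $\hat\rho(1)^n\ge1/2$.

Substitute $s=y^*-\theta$ and average over $\mathrm{Exp}(G)$. By Lemma 9 the result is at least $2^{-2\lambda}/(16T)\ge5\cdot2^{-3\lambda}$.

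Now exchange the order of averaging. The frequencies that are not good contribute at most $n^n\zeta\le2^{-10\lambda}$. For a good frequency, the average over $\mathrm{Exp}(G)$ is $Z_\xi^{|S|}V(\xi)$, and $Z_\xi^{|S|}\le2$. If $P$ is the fraction in the statement, then
$$2P+2\cdot2^{-3\lambda}+2^{-10\lambda}\ge5\cdot2^{-3\lambda}.$$
Hence $P\ge2^{-3\lambda}$. ∎

We will not use the accuracy of $L$ again. Fix a frequency $\xi$ as in Lemma 10, and write $\nu=\nu_\xi$.

### 4.3 From the test to a small shift

For $i\in K\cup G$, put $\bar w_i=\lfloor Dw_i/Q\rfloor$ and $\tilde w_i=\lfloor D\{\xi w_i\}\rfloor$. For $I\in\{K,G\}$ and $x\in\{0,1\}^I$, define the rounded *position* and *phase*
$$\mathrm{pos}(x)=\bar w_I\cdot x,\qquad \mathrm{ph}(x)=\tilde w_I\cdot x\bmod D.$$

Let $\epsilon_I$ be the total variation distance between $(\mathrm{pos}(x),\mathrm{ph}(x))$ and $(\mathrm{pos}(x),U)$, where $U$ is independent and uniform in $\mathbb Z_D$. Here $x$ is uniform if $I=K$, and is drawn from the $G$-marginal of $\mu_G$ if $I=G$. Thus $\epsilon_I$ is a function of $w_I$.

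**Claim 11.** *$\mathbf E\,\epsilon_K\le2^{-5\lambda}$ and $\mathbf E\,\epsilon_G\le2^{-5\lambda}$.*

**Proof.** Since $\alpha|G|\ge\lambda/4$, the conditioning event defining $\mu_G$ has probability at least $1/2$. So in both cases every value of $x$ has probability at most $2\alpha^{\lambda/8}=2D^{-2}2^{-12\lambda}$.

Since $\xi$ is good, $(\bar w_I,\tilde w_I)$ is within $nD^2\zeta$ of a pair of independent uniform vectors. The position takes at most $nD$ values. Fact 6 and (1) give
$$\mathbf E\,\epsilon_I\le\tfrac12\sqrt{2n\,2^{-12\lambda}}+2^{-10\lambda}\le2^{-5\lambda}.\qquad∎$$

In the planted experiment, draw a second key $z'$ uniformly among the keys with $\mathrm{pos}(z')=\mathrm{pos}(z)$. In *hybrid $t$*, the first $t$ training samples use $z'$ and the rest use $z$. The score always uses $\theta=w_K\cdot z$. Let $V_t$ be its expectation, so that $V_0\ge2^{-3\lambda}$.

In hybrid $T$, the output $y^*$ is independent of $z$ given $w$ and $\mathrm{pos}(z)$. Also $\|\xi\theta-\mathrm{ph}(z)/D\|\le n/D$. Therefore
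$$|V_T|\le\mathbf E\,\Big|\mathbf E\big[e(\xi\theta)\mid w,\mathrm{pos}(z)\big]\Big|
\le2\,\mathbf E\,\epsilon_K+\frac{2\pi n}{D}\le2^{-4\lambda}.$$
Put $\gamma=2^{-4\lambda}$. We can then fix $t$ such that
$$V_{t-1}-V_t\ge\frac{2^{-3\lambda}}{2T}\ge10\gamma.\tag{3}$$

These two hybrids differ only in sample $t$. Write its two versions as $a+w_M\cdot x_M$ and $a'+w_M\cdot x_M$, where
$$a=w_K\cdot z+w_B\cdot x_B,\qquad a'=w_K\cdot z'+w_B\cdot x_B'.$$
We may couple $x_B$ and $x'_B$ in any way that preserves their marginals. Make them equal outside $G$.

Adding a constant to the phase changes the joint law of position and phase on $G$ by at most $2\epsilon_G$. So, given $w_K,w_G,z,z'$, we can couple $x_G$ and $x_G'$ so that, except with probability $2\epsilon_G$,
$$\mathrm{pos}(x'_G)=\mathrm{pos}(x_G),\qquad
\mathrm{ph}(x_G')+\mathrm{ph}(z')\equiv\mathrm{ph}(x_G)+\mathrm{ph}(z)\pmod D.$$
When these equalities hold, only rounding errors contribute to $\delta=a'-a$, and
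$$|\delta|\le nQ/D,\qquad \|\xi\delta\|\le n/D.\tag{4}$$

Let the *context* $\omega$ consist of all random choices except $w_M$ and the vector $x_M$ of sample $t$. It includes the pair $(x_B,x_B')$, the bit vectors of the other samples, and the random bits of $L$ and of its hypothesis. Given $\omega$, we still have $w_M\sim\nu^d$, with $x_M$ independent and uniform.

Define $F_\omega(v,y)$ to be the score obtained by setting $w_M=v$, using $a+y$ as sample $t$, and computing the other samples as in hybrid $t$. Set it to zero if the weights are out of range or $L$ fails to output a sampler within $T$ steps. This function is computable in time $\mathrm{poly}(T)$.

**Lemma 12.** *With probability at least $\gamma$ over $\omega$, the tuple $(\nu,\delta,\gamma,F_\omega)$ satisfies both hypotheses of Lemma 8.*

**Proof.** The quantity
$$\mathbf E_{v,x}\big[F_\omega(v,v\cdot x)-F_\omega(v,v\cdot x+\delta)\big]$$
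is at most 2, and by (3) its mean over $\omega$ is at least $10\gamma$. So it is at least $\gamma$ with probability at least $4\gamma$. By Claim 11, condition (4) fails with probability at most $2\cdot2^{-5\lambda}\le\gamma$.

When (4) holds, we bound the distance between $\nu$ and its shift. We use the Lipschitz bound on $\rho$ where the two ranges overlap, and $\rho\le n$ at their ends:
$$d_{TV}(\nu,\nu+\delta)\le\frac{Qn^2\|\xi\delta\|+2n|\delta|}{2QZ_\xi}
\le\frac{2n^3}{D}\le2^{-5c_0\lambda}\le(\gamma/d)^{c_0}.\qquad∎$$

### 4.4 Finishing the proof of Theorem 1

It remains to turn a uniform subset sum instance into one whose weights are distributed approximately as $\nu^d$. Let the input be $(u,y)$, where $y=u\cdot x^\circ\bmod Q$, and put $N=n^4$.

> **Algorithm**
>
> 1. Guess $G$, $\xi$ and $t$. Sample the context $\omega$, except that the pair $(x_B,x_B')$ is guessed.
> 2. Guess $g\in\mathbb Z_Q$. For each $i\in M$, choose $j_i\in\{0,\dots,N-1\}$ with probability proportional to $\rho(\xi(u_i+j_ig))$. Set $v_i=(u_i+j_ig)\bmod Q$.
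> 3. Guess $x^\circ_{K\cup B}$, the integer $j\cdot x_M^\circ\in[0,nN)$, and the integer $\lfloor v\cdot x_M^\circ/Q\rfloor\in[0,n)$. From these and $y$, compute $v\cdot x_M^\circ$.
> 4. Apply Lemma 8 to $F_\omega$, $\delta$, $v$ and this value. Output the result together with the guessed bits of $x^\circ$.

The key $z'$ can be sampled by enumerating $2^m$ keys. The distributions $\mu_G$ and $\nu$ can be sampled by rejection. With suitable guesses the running time is therefore $T^{O(1)}$, and we abort if a step is undefined or this bound is exceeded.

Step 1 finds suitable $G,\xi,t$ with probability at least $2^{-m-3\lambda}/T$. Guessing $(x_B,x_B')$ assigns each pair at least $2^{-2m}$ times its probability under the coupling. So the context satisfies the conclusion of Lemma 12 with probability at least $2^{-2m}\gamma$.

Since $\xi$ is good, Step 2 picks $g$ with $\|\xi g-1/N\|\le N^{-2}$ with probability at least $N^{-2}$. For such a $g$ and any integer $s$, each point $\xi(s+kg)$ with $0\le k<N$ is within $1/N$ of $\xi s+k/N$ modulo 1. The Lipschitz bound gives
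$$\Big|\frac1N\sum_{k=0}^{N-1}\rho(\xi(s+kg))-1\Big|\le\frac{2}{n^2}.$$
Each value $s$ of $v_i$ arises from $N$ pairs $(u_i,j_i)$. Hence
$$\Pr[v_i=s]\ge\frac{\rho(\xi s)}{Q(1+2/n^2)}=\frac{Z_\xi}{1+2/n^2}\,\nu(s).$$
The $v_i$ are independent, so the law of $v$ is pointwise at least $\frac12\nu^d$. Moreover, $v$ is independent of $\omega$ and $x^\circ$.

The guesses in Step 3 are correct with probability $2^{-2m}/(n^2N)$, whatever the other variables are. Step 4 then succeeds with probability at least $\frac12(\gamma/d)^{c_0}$. Each of these factors is $T^{-O(1)}$, which proves Theorem 1(i). ∎

### 4.5 Proof of Lemma 8

We first find a frequency at which $F$ responds to shifts by multiples of $\delta$. We then perturb the weights so that $x$ indexes a large coefficient in an orthonormal system.

**Finding a frequency.** For $j\in\mathbb Z$, let
$$\phi_x(j)=\mathbf E_vF(v,v\cdot x+j\delta),\qquad \phi(j)=\mathbf E_x\phi_x(j).$$
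Set
$$b=\frac{\gamma^3}{2^{16}d},\qquad W=\Big\lceil\frac{32d}{b^2\gamma}\Big\rceil,\qquad
\kappa(j)=\max\{0,1-|j|/W\}.$$
Let $g=\kappa\phi$ and $\hat g(\beta)=\sum_jg(j)e(-\beta j)$, where $\beta$ ranges over the $2W$ multiples of $1/(2W)$ modulo 1. Since $\sum_j\kappa(j)=W$, Fourier inversion and Parseval's identity give
$$\mathbf E_\beta\big[\hat g(\beta)(1-e(\beta))\big]=g(0)-g(1)\ge\frac{3\gamma}4,
\qquad \mathbf E_\beta|\hat g(\beta)|^2\le W.$$

At most a $2b$ fraction of the frequencies have $0<\|\beta\|<b$. By Cauchy–Schwarz, they contribute at most $2\pi b\sqrt{2bW}\le\gamma/4$ to the first expectation. Therefore some $\beta$ satisfies
$$\|\beta\|\ge b,\qquad|\hat g(\beta)|\ge\gamma/4.\tag{5}$$

**Perturbing the weights.** Let $J=\lceil1/(4\|\beta\|)\rceil$. Then $J\le1/b$ and $\cos(2\pi J\beta)\le0$. Let $r_1,\dots,r_d$ be independent. Each takes each of the values $\pm J$ with probability $1/(2-2\cos(2\pi J\beta))$, and is zero otherwise.

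This choice gives $\mathbf E\,e(\beta r_i)=0$. So the functions $\chi_x(r)=e(\beta\,r\cdot x)$, for $x\in\{0,1\}^d$, are orthonormal. For an integer $c$, define
$$\Gamma(v,x,c)=\mathbf E_r\big[F(v+\delta r,\ v\cdot x+\delta c)\,\chi_x(r)\big].$$

Write $\sigma=d_{TV}(\nu,\nu+\delta)$. Fix $r$ and $x$, and put $s=r\cdot x$. The vector $v'=v+\delta r$ is within $dJ\sigma$ of $v$ in total variation, and $v\cdot x+\delta c=v'\cdot x+\delta(c-s)$. Hence
$$\big|\mathbf E_vF(v+\delta r,\ v\cdot x+\delta c)-\phi_x(c-s)\big|\le2dJ\sigma.$$
Substituting $j=c-s$, we obtain
$$\Big|\sum_c\kappa(c)e(-\beta c)\,\mathbf E_v\Gamma(v,x,c)
-\sum_j\mathbf E_r[\kappa(j+s)]\,\phi_x(j)e(-\beta j)\Big|
\le2WdJ\sigma\le\frac\gamma{16},\tag{6}$$
provided $c_0$ is a sufficiently large absolute constant.

The second difference of $\kappa$ has $\ell_1$ norm $4/W$. Its second difference with step $s$ is a sum of $s^2$ translates of this one. Since $s$ is symmetric and $\mathbf E s^2\le d/b^2$,
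$$\sum_j\big|\mathbf E_r\kappa(j+s)-\kappa(j)\big|\le\frac{2\,\mathbf E s^2}{W}\le\frac\gamma{16}.\tag{7}$$

Average (6) over $x$ and apply (5) and (7). This gives
$$\Big|\sum_c\kappa(c)e(-\beta c)\,\mathbf E_{v,x}\Gamma(v,x,c)\Big|\ge\gamma/8.$$
Put $\tau=\gamma/(16W)$. Some $c$ with $|c|<W$ then has $\mathbf E_{v,x}|\Gamma|\ge2\tau$, and so $\Pr_{v,x}[|\Gamma|\ge\tau]\ge\tau$.

**Recovering $x$.** Guess $\beta$ and $c$. We can evaluate $\Phi(r)=F(v+\delta r,v\cdot x+\delta c)$ from the input. We now use the prefix search of Goldreich–Levin and Kushilevitz–Mansour [GL89, KM93]. For $u\in\{0,1\}^k$, define
$$E(u)=\mathbf E_{r_{>k}}\Big|\mathbf E_{r_{\le k}}\big[\Phi(r)\,e(\beta\,r_{\le k}\cdot u)\big]\Big|^2.$$

Bessel's inequality gives $\sum_{u\in\{0,1\}^k}E(u)\le1$. If $|\Gamma(v,x,c)|\ge\tau$, then every prefix $u$ of $x$ has $E(u)\ge\tau^2$, by Cauchy–Schwarz. Using two independent copies of $r_{\le k}$, we can estimate $E(u)$ to within $\tau^2/4$ by sampling.

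Extend prefixes one bit at a time, keeping those whose estimate is at least $3\tau^2/4$. Use enough samples that all estimates are accurate with probability at least $1/2$. In that case at most $2/\tau^2$ prefixes survive at each level, and $x$ survives to the end. Output a random survivor.

The cost is $\mathrm{poly}(d/\gamma)$. The success probability is at least $\tau^3/(16W^2)$, which is at least $(\gamma/d)^{c_0}$ for sufficiently large $c_0$. ∎

## 5 Fixed transformation functions: explicit weights and $NC^0$

Theorems 3 and 4 come from two encodings of one family of distributions. A key $k$ consists of a bit $b$ and vectors $s_{j,0},s_{j,1}\in\mathbb F_2^d$ for $j\in[d]$. A draw from $\mathcal P_k$ is a triple $(c,a,y)$. The string $c\in\{0,1\}^d$ and the vectors $a_{j,0},a_{j,1}\in\mathbb F_2^d$ are uniform, and
$$y=h_k(c,a)+\eta,\qquad h_k(c,a)=b+\sum_{j=1}^d\langle a_{j,c_j},s_{j,c_j}\rangle.$$
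Here $\eta$ is an independent bit of mean $1/20$, and arithmetic is over $\mathbb F_2$.

The next lemma is proved in Appendix B, by a partitioning argument in the style of [KPC+11].

**Lemma 13.** *Under LPN, no polynomial-size learner achieves $\mathbf E[d_{TV}(H,\mathcal P_k)]\le0.41$ for every $k$.*

In each case we construct $f$ and targets $p(k)$ that form a randomized encoding of $\mathcal P_k$, in the sense of [AIK06]. That is, there are two efficient maps, neither depending on $k$:

- a decoder that sends $f(p(k))$ to $\mathcal P_k$;
- a simulator that sends $\mathcal P_k$ to within $2^{-\Omega(d)}$ of $f(p(k))$.

A learner for $f$ with accuracy $1/3$ has expected error at most $0.4$. Running it on simulated samples and decoding its hypothesis would contradict Lemma 13. Other input lengths are handled by padding.

**Proof of Theorem 4.** The inputs are the key bits, the bits of $c$ and $a$, the noise bit $\eta$, and fair masking bits $t_0,\dots,t_d$ and $r_{j,\beta,i}$, for $i,j\in[d]$ and $\beta\in\{0,1\}$. The key bits have means 0 or 1. Write $r_{j,\beta,0}=t_{j-1}$. The outputs are $c$, $a$, and
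$$\begin{aligned}
o_{\rm first}&=t_0+b, &\qquad o_{j,\beta,i}&=r_{j,\beta,i-1}+r_{j,\beta,i}+a_{j,\beta,i}\,s_{j,\beta,i},\\
o_{\rm last}&=t_d+\eta, & o_j&=t_j+r_{j,c_j,d}.
\end{aligned}\tag{8}$$
The masks cancel in the sum
$$o_{\rm first}+\sum_j\Big(o_j+\sum_io_{j,c_j,i}\Big)+o_{\rm last}=y,\tag{9}$$
which gives the decoder.

Taken in order along the chain, each bit in (8) except $o_{\rm last}$ contains a fresh mask. These bits are therefore uniform and independent of $(c,a,y)$. The simulator draws them uniformly and obtains $o_{\rm last}$ from (9).

Order the inputs by $j$ and then by $i$. Place $b,t_0$ first, $c_j,t_j$ at the end of block $j$, and $\eta$ last. Each output depends on at most four inputs in a window of constant length.

Place each bit of (8) at the position of its fresh mask, with $o_{\rm last}$ at the position of $\eta$. Output the bits of $c$ and $a$ in their own positions, and zero elsewhere. ∎

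**Proof of Theorem 3.** Each nonlinear output in (8) has the form $z^\sigma$. Here $z^0$ and $z^1$ are sums modulo 2 of masks and key bits. The selector $\sigma$ is a public fair bit, taken from $a$ or $c$, that occurs in no other expression in (8).

Replace $\sigma$ by two fair bits $x,x'$, and replace the output pair $(\sigma,z^\sigma)$ by
$$(x-x'+2z^0,\ \ x+x'+2z^1)\bmod4.$$
Both entries have parity $\sigma=x\oplus x'$. The pair equals
$$\big(2z^0,\ 2(x+z^1)\big)\ \text{ if }\sigma=0,\qquad
\big(2(x+z^0)-1,\ 1+2z^1\big)\ \text{ if }\sigma=1.$$
Given $\sigma$ and all other inputs, $x$ is uniform. So the pair is equivalent to $(\sigma,z^\sigma)$ together with an independent fair bit. Also replace $o_{\rm first}$ and $o_{\rm last}$ by their doubles modulo 4.

Twice a sum modulo 2 is a linear form modulo 4. All outputs are therefore residues modulo 4 of $N=O(d^2)$ integer linear forms $\Lambda_1,\dots,\Lambda_N$. Writing $-x'$ as $3x'$, we may take the coefficients to be nonnegative and the values to lie in $[0,8]$.

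For each $i$, use $d$ new fair bits as the binary digits of an integer $U_i\in[0,2^d)$. Define
$$f=\sum_{i=1}^N2^{(d+3)(i-1)}(\Lambda_i+4U_i).$$
This is a linear function of $n=\Theta(d^3)$ bits, with $O(n)$-bit weights.

Its digits in base $2^{d+3}$ are $\Lambda_i+4U_i$, so the decoder can read off all the residues. Conversely, for any fixed value of $\Lambda_i$, that digit is within $2^{1-d}$ in total variation of $(\Lambda_i\bmod4)+4U_i$. This gives the simulator.

The key determines only coordinates with means 0 or 1. Changing it therefore translates the target. ∎

## 6 Conclusion and open problems

For random weights with at least $5n\log n$ bits, weak improper learning, accurate proper learning and subset sum have the same complexity up to a polynomial. We have not tried to optimize the degree of this polynomial, which is very large. Three questions remain.

**Equivalence for shorter weights?** For $\ell=n$, Corollary 2 uses only about $n/\log n$ of the weights. Is learning as hard as $\mathrm{SS}(n,n)$ itself? The main obstacle in our proof is the contribution of frequencies that are not good in Lemma 10.

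**Proper learning with small weights?** For polynomially bounded integer weights, the histogram is an efficient improper learner. Our results do not decide whether an efficient proper learner exists.

**Weaker assumptions?** Does the existence of an arbitrary one-way function imply that some weighted sums of Bernoullis are hard to learn?

## Appendix A. Proofs of Facts 5 and 6: equidistribution and hashing

**Proof of Fact 5.** Let $H=\lfloor Q^{1/4}\rfloor$. For $1\le h\le H$, the point $h\xi$ is uniform on the multiples of $\gcd(h,Q)/Q$ modulo 1. Hence $\Pr[\|h\xi\|<Q^{-1/2}]\le3Q^{-1/2}$. So all but a $\zeta$ fraction of $\xi$ satisfy $\|h\xi\|\ge Q^{-1/2}$ for every such $h$.

The Erdős–Turán inequality [Mon94, Chapter 1] states that
$$\big|\#\{a\in I:\xi a\in J\}-|I|\,|J|\big|
\le\frac{|I|}{H+1}+3\sum_{h=1}^H\frac1h\Big|\sum_{a\in I}e(h\xi a)\Big|.$$
For the frequencies above, each inner sum has modulus at most $1/(2\|h\xi\|)\le Q^{1/2}/2$. The right side is then at most $3Q^{3/4}=\zeta Q$. ∎

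**Proof of Fact 6.** For distinct $x,x'\in\{0,1\}^I$, we have $\Pr_u[u\cdot x\equiv u\cdot x']=1/D$. Expanding the square shows that the expected squared $\ell_2$ distance between the two distributions is
$$(1-1/D)\sum_x\Pr[X=x]^2\le q.$$
Both are supported on a common set of at most $PD$ points. The claim follows by Cauchy–Schwarz. ∎

## Appendix B. Proof of Lemma 13: the distributions $\mathcal P_k$ are hard to learn

Suppose such a learner has size $T=\mathrm{poly}(d)$. Put $m=\lceil\log(100T)\rceil$, which is at most $d$ for large $d$. Write $\bar c$ for the first $m$ bits of $c$.

Run the learner on $T$ samples with a uniform key $k$, and draw $(c^*,a^*,y^*)$ from its hypothesis. If this draw is well formed and $\bar c^*$ differs from every training prefix, let $Z=(-1)^{y^*+h_k(c^*,a^*)}$. Otherwise let $Z=0$. A genuine draw from $\mathcal P_k$ would give expectation at least $0.9\cdot0.99$. Therefore
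$$\mathbf E Z\ge0.891-2(0.41)>0.07.$$

We build an LPN distinguisher. It chooses a uniform key $k'$ and a uniform $\sigma\in\{0,1\}^m$. It generates each training sample as follows.

1. Draw $c$ uniformly. If $\bar c=\sigma$, halt and output 0.
2. Let $J=\{j\le m:c_j\ne\sigma_j\}$, which is nonempty. Take a fresh challenge sample $(u,\beta)$.
3. Draw $a$ uniformly subject to $\sum_{j\in J}a_{j,c_j}=u$, and put $y=h_{k'}(c,a)+\beta$.

It then runs the learner and draws from the hypothesis. If the draw is well formed and $\bar c^*=\sigma$, it outputs $(-1)^{y^*+h_{k'}(c^*,a^*)}$. Otherwise it outputs 0.

Suppose the challenge consists of LPN samples with secret $s$. Define $k$ from $k'$ by adding $s$ to the key vector indexed by $(j,1-\sigma_j)$, for each $j\le m$. Then $k$ is uniform and independent of $\sigma$.

The procedure above is equivalent to drawing from $\mathcal P_k$ and halting if some training prefix equals $\sigma$. Also, $h_k$ and $h_{k'}$ agree whenever the prefix is $\sigma$. So the output is distributed as $Z\cdot\mathbf 1[\bar c^*=\sigma]$, with $\sigma$ independent of $(Z,c^*)$. Its expectation is $2^{-m}\mathbf EZ=\Omega(1/T)$.

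If the challenge samples are uniform, the training data are independent of the constant bit of $k'$, and the expected output is zero. This inverse-polynomial gap contradicts LPN. ∎
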